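# Semidefinite Representations of Cluster Marginals Need Size $3^{N-O(\sqrt N)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis of Greenberg et al. performs exact inference over all clusterings of $N$ elements in $O(3^N)$ steps, although the model has only about $2^N$ parameters. The trellis also gives a linear program of size $O(3^N)$ that describes all possible vectors of cluster marginals. We prove that semidefinite programming cannot lower the base 3. Consider relaxations whose constraints do not depend on the energies. Any such relaxation that bounds the MAP log-energy within a fixed ratio below $3/2$, for all nonnegative cluster log-energies, needs matrices of order $3^{N-O(\sqrt N)}$. At ratio $3/2$, a linear program of size $O(2^{3N/2})$ suffices. The lower bound extends to every sparse trellis, in terms of its number of clusterings into three clusters. For trellises with $m$ vertices that contain the dataset and are closed under recursive complement, the worst-case size at any fixed ratio below $3/2$ is $m^{1.7259\ldots\pm o(1)}$.

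## 1 Introduction

A dynamic program for a structured model usually gives a geometric description of the model's marginals as well as an algorithm. Flows through its state graph project onto the marginal polytope, and MAP inference is linear optimization over that polytope [15, 19]. When the dynamic program is too large, it is natural to look for a smaller linear or semidefinite description, exact or approximate.

For energy-based clustering, Greenberg et al. [8] compute the partition function, the cluster marginals and the MAP clustering on a *cluster trellis*. The trellis has $2^N-1$ vertices, and the computation takes $O(3^N)$ steps. They also propose sparse trellises, which keep only some of the clusters. This leaves open whether a different representation could bring the cost closer to the number of vertices.

This paper shows that no semidefinite representation can, when the cluster energies are arbitrary. Fix $\varepsilon>0$, and take any relaxation of size at most $3^{N-C_\varepsilon\sqrt N}$ whose constraints do not depend on the energies. We construct log-energies in $\{0,1\}$ for which every clustering scores at most $2$, while the relaxation reports more than $3-\varepsilon$. Both the base $3$ and the ratio $3/2$ are best possible (Theorems 1 and 2).

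The proof forms a signed combination of clusterings into three clusters. Random linear hashing lets each pair of clusters share a vertex of a triangle-free graph, and the signs make it appear that the three vertices form a triangle. The main work is to show that the same combination, applied to the matrices of a small semidefinite program, remains positive semidefinite.

The argument applies to each sparse trellis separately. For the closed trellises of [8], it determines the optimal worst-case exponent in the number of vertices (Theorem 3). That exponent is larger than the $\log_2 3$ stated in [8].

To our knowledge, no lower bound with base above $2$ has been published for this polytope, even for linear programs. Our bounds are unconditional and asymptotic, with large constants. They concern convex representations rather than all algorithms, and the hard energies are not sums of pairwise affinities. Proofs not given in the text are in the Appendix.

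## 2 Representing Cluster Marginals

Let $\mathcal D=\{1,\dots,N\}$ be the dataset.

**Definition 1.** *(Trellis)* A **trellis** $\mathcal T$ is a family of nonempty subsets of $\mathcal D$, called vertices or clusters. A **clustering** of $\mathcal T$ is a partition of $\mathcal D$ into vertices of $\mathcal T$. The trellis is **full** if it contains every nonempty subset. It is **closed** if $\mathcal D\in\mathcal T$ and $S\setminus C\in\mathcal T$ whenever $C\subsetneq S$ are both in $\mathcal T$.

The last condition is closure under recursive complement [8]. We write $m=|\mathcal T|$, and we write $\tau$ for the number of clusterings with exactly three clusters. The full trellis has $\tau=(3^N-3\cdot2^N+3)/6$.

**Definition 2.** *(Marginal Polytope)* Let $y^{\mathcal C}\in\{0,1\}^{\mathcal T}$ indicate the clusters of a clustering $\mathcal C$. The **marginal polytope** $\mathcal M(\mathcal T)$ is the convex hull of these vectors.

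Its points are the vectors of cluster marginals of distributions over clusterings. We call the log-energy $w(C)$ of a cluster its *score*. As in [8], higher energy is preferred, so the MAP score is $\mathrm{opt}(w)=\max_{\mathcal C}w\cdot y^{\mathcal C}$.

**Definition 3.** *(Relaxation)* A **semidefinite relaxation of size** $s\ge1$ is a set
$$K=\{\pi(Y):Y\in\mathcal A,\ Y\succeq0\}\supseteq\mathcal M(\mathcal T),$$
where $\mathcal A$ is an affine space of real symmetric $s\times s$ matrices and $\pi$ is an affine map. Put $\mathrm{val}_K(w)=\sup_{y\in K}w\cdot y$. The relaxation is **exact** if $K=\mathcal M(\mathcal T)$. It has **ratio** $\rho$ if $\mathrm{val}_K(w)\le\rho\,\mathrm{opt}(w)$ for all $w\ge0$. It is **linear** if the matrices in $\mathcal A$ are diagonal.

No symmetry is assumed, and the equations defining $\mathcal A$ are not counted. The dynamic program of [8] gives a relaxation in the standard way [15].

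**Fact 1.** *Every closed trellis has an exact linear relaxation of size at most $\tau+2m$.*

*Proof.* Form a directed acyclic graph on $\mathcal D$, $\emptyset$, and the vertices of $\mathcal T$ that omit the element $1$. For each nonempty node $S$ and each $C\in\mathcal T$ with $\min S\in C\subseteq S$, add an arc from $S$ to $S\setminus C$ labeled $C$. By closure, the paths from $\mathcal D$ to $\emptyset$ correspond to the clusterings. Unit flows are convex combinations of paths, so summing the flow on each label gives exactly $\mathcal M(\mathcal T)$.

At most $2m$ arcs leave $\mathcal D$ or enter $\emptyset$. The other arcs give distinct clusterings $\{\mathcal D\setminus S,\ C,\ S\setminus C\}$. $\square$

## 3 The Lower Bound

We first construct a signed distribution of constant size. We then plant it in the trellis and show that a small relaxation accepts it.

### 3.1 A Signed Distribution That Imitates a Triangle

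Call $\Phi:[q]^3\to\mathbb R$ a *pairwise sum* if it has the form $F(z_1,z_2)+G(z_2,z_3)+H(z_3,z_1)$.

**Fact 2.** *For every $\eta\in(0,1)$ there are a triangle-free graph $\Gamma$ on some set $[q]$ and a function $p:[q]^3\to\mathbb R$ such that, for uniform $z\in[q]^3$:*

1. $\mathbb E\,p(z)=1$;
2. $\mathbb E[p(z)\mathbf 1\{z_i\text{ is adjacent to }z_j\}]\ge1-\eta$ *for all $i\ne j$;*
3. $\mathbb E[p(z)\Phi(z)^2]\ge0$ *for every pairwise sum $\Phi$.*

Thus $p$ reports almost three edges among three vertices, and no square of a pairwise sum detects that it takes negative values. The proof is in Appendix A.

### 3.2 Constructing the Scores

Order the clusters of each three-cluster clustering by their least elements. Record those elements $(e_1,e_2,e_3)$ and the sizes $(N_1,N_2,N_3)$. Since $e_1=1$ and the sizes sum to $N$, there are at most $N^4$ records. Let $X$ be the set of clusterings with the most frequent record, so that
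$$|X|\ge\tau/N^4 .$$
A cluster has *type* $i$ if its least element is $e_i$ and its size is $N_i$.

We identify clusters with vectors in $\mathbb F_2^N$ and take the indices $1,2,3$ cyclically. Each $x\in X$ is a triple with $x_1+x_2+x_3=\mathbf 1$, so any two of its clusters determine it.

Let $k$ be a large integer with $|X|\le2^{k^2}$, and put
$$r=36k,\qquad n=2^r .$$
Choose, independently and uniformly, three linear maps $\alpha_i:\mathbb F_2^N\to\mathbb F_2^r$ and three functions $\sigma_i:\mathbb F_2^r\to[q]$.

**Definition 4.** *(Planted Scores)* Set $w(C)=1$ if $C$ has some type $j$, satisfies $\alpha_j(C)=0$, and the two vertices
$$\sigma_{j-1}(\alpha_{j-1}(C))\quad\text{and}\quad\sigma_{j+1}(\alpha_{j+1}(\mathbf 1+C))$$
are adjacent in $\Gamma$. Set $w(C)=0$ otherwise.

For $x\in X$ define
$$b_i(x)=\mathbf 1\{\alpha_i(x_i)=0\},\qquad b=b_1b_2b_3,\qquad \ell(x)=(\alpha_i(x_{i+1}))_{i=1}^3 .$$
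We call $\ell(x)$ the *label* of $x$, and write $\sigma(\ell)=(\sigma_i(\ell_i))_{i=1}^3$.

**Fact 3.** *Always $\mathrm{opt}(w)\le2$. If $b(x)=1$, then $w\cdot y^x$ is the number of adjacent pairs among the three coordinates of $\sigma(\ell(x))$.*

*Proof.* If $b(x)=1$, then
$$\alpha_{j+1}(\mathbf 1+x_j)=\alpha_{j+1}(x_{j+1}+x_{j+2})=\ell_{j+1}(x).$$
So $x_j$ scores $1$ exactly when coordinates $j-1$ and $j+1$ of $\sigma(\ell(x))$ are adjacent.

A clustering contains at most one cluster of each type. If it has three clusters of score $1$, their sizes sum to $N$, so it is some $x\in X$ with $b(x)=1$. Then $\sigma(\ell(x))$ is a triangle in $\Gamma$, which is impossible. $\square$

### 3.3 Preserving Positive Semidefiniteness

We need three facts about matrices, proved in Appendices B–E. The first says that a family with many more members than dimensions can be reweighted so that no member dominates in any direction. It adapts a reweighting of Cohen et al. [4].

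**Fact 4.** *Let $A_x\succeq0$, for $x\in X$, have order $h<\delta|X|$. There is a nonzero $\lambda\in[0,1]^X$ such that $\lambda_xA_x\preceq\delta\sum_{x'}\lambda_{x'}A_{x'}$ for every $x$.*

The second says that a version of this property survives when clusterings with the same label are merged. Define
$$X_\ell=\{x\in X:b(x)=1,\ \ell(x)=\ell\},\qquad u(x)=n^{-3}+n^{-2}\sum_{i=1}^3b_i(x)+b(x).$$
The bits $b_i(x)$ are independent with mean $1/n$. Hence $\mathbb E\,b(x)=n^{-3}$ and $\mathbb E\,u(x)=5n^{-3}$.

**Fact 5.** *Let $P_x\succeq0$, for $x\in X$, be fixed matrices of order at most $2^{k^2}$, with $\sum_xP_x=I$ and $P_x\preceq n^{-12}I$. If $k$ is large enough, then with probability at least $1-n^{-4}$ over $\alpha$,*
$$\sum_{x\in X_\ell}P_x\preceq n^{-1/2}\sum_{x\in X}u(x)P_x\qquad\text{for every }\ell .$$

The third says that such merged matrices barely detect the negative values of $p$.

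**Fact 6.** *Fix $\eta$ and $p$ as in Fact 2. Let $R_\ell\succeq0$, for $\ell\in(\mathbb F_2^r)^3$, be fixed matrices of order at most $2^{k^2}$, with $\sum_\ell R_\ell\preceq I$ and $R_\ell\preceq n^{-1/2}I$. If $k$ is large enough in terms of $\eta$ and $p$, then with probability at least $1-n^{-4}$ over $\sigma$,*
$$\sum_\ell p(\sigma(\ell))R_\ell\succeq-\eta I .$$

### 3.4 Bounding the Size

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $\mathcal T$ be any trellis on $N$ elements with $\tau\ge2$, and let $K$ be a semidefinite relaxation of size*
$$s\le\tau\,N^{-4}\,2^{-C_\varepsilon\sqrt{\log_2\tau}} .$$
*Then some $w\in\{0,1\}^{\mathcal T}$ has $\mathrm{opt}(w)\le2$ and $\mathrm{val}_K(w)>3-\varepsilon$.*

*Proof.* Apply Fact 2 with $\eta=\varepsilon/20$, and put $c=\max|p|$. Let $k$ be the larger of $\lceil\sqrt{\log_2\tau}\rceil$ and a sufficiently large constant depending on $\varepsilon$. Choose $C_\varepsilon$ so that $C_\varepsilon\sqrt{\log_2\tau}\ge432k+2$. Then
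$$s+1<n^{-12}|X|\le2^{k^2}.$$

*Normalizing the lifts.* For each $x\in X$, choose $Y_x\in\mathcal A$ with $Y_x\succeq0$ and $\pi(Y_x)=y^x$. Let $A_x=Y_x\oplus(1)$. Apply Fact 4 with $\delta=n^{-12}$, and put $S=\sum_x\lambda_xA_x\neq0$. On the range of $S$, define
$$P_x=S^{-1/2}\lambda_xA_xS^{-1/2}.$$
These matrices satisfy the hypotheses of Fact 5. Neither they nor $\lambda$ depend on $(\alpha,\sigma)$.

*A positive semidefinite combination.* Put
$$U=\sum_xu(x)P_x\succ0,\qquad R_\ell=U^{-1/2}\Big(\sum_{x\in X_\ell}P_x\Big)U^{-1/2}.$$
Since $b\le u$, we have $\sum_\ell R_\ell\preceq I$. Apply Fact 5, and then Fact 6 with $\alpha$ fixed. With probability at least $1-2n^{-4}$,
$$\sum_\ell p(\sigma(\ell))R_\ell+\eta I\succeq0 .$$
Call such outcomes *good*, and define
$$W(x)=b(x)\,p(\sigma(\ell(x)))+\eta\,u(x).$$
Conjugating by $U^{1/2}$ and then by $S^{1/2}$ shows that every good outcome satisfies
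$$\sum_x\lambda_xW(x)A_x\succeq0 .\tag{1}$$

*Its score.* Given $\alpha$, the point $\sigma(\ell(x))$ is uniform in $[q]^3$. Facts 2 and 3 therefore give, for each $x$,
$$\mathbb E\big[W(x)(w\cdot y^x-3+\varepsilon)\big]\ge n^{-3}(\varepsilon-3\eta)-3\eta\cdot5n^{-3}=2\eta n^{-3}.$$
The quantity in brackets has absolute value at most $3(c+5)$. Outcomes that are not good thus contribute at most $6(c+5)n^{-4}<2\eta n^{-3}$. Since $\lambda\ne0$, some good outcome satisfies
$$\sum_x\lambda_xW(x)(w\cdot y^x-3+\varepsilon)>0 .\tag{2}$$

*A feasible point.* Fix that outcome and put $v_x=\lambda_xW(x)$. By (1), $\sum_xv_xY_x\succeq0$ and $\sum_xv_x\ge0$. Increase one $v_x$ slightly. This preserves positive semidefiniteness and the strict inequality (2), and makes $\sum_xv_x>0$. The matrix
$$Y=\frac{\sum_xv_xY_x}{\sum_xv_x}$$
is an affine combination of points of $\mathcal A$ and is positive semidefinite. Hence $\pi(Y)\in K$, and (2) gives $w\cdot\pi(Y)>3-\varepsilon$. Fact 3 gives $\mathrm{opt}(w)\le2$. $\square$

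The same scores limit variational bounds on the partition function $Z$. With energies $e^{\beta w(C)}$ and $\beta>0$, we have $\ln Z\le2\beta+N\ln N$. Maximizing $\beta w\cdot y$ plus any nonnegative entropy surrogate over $K$ gives more than $(3-\varepsilon)\beta$.

### 3.5 Locating the Threshold

**Theorem 2.** *For the full trellis and each fixed $\rho\in[1,3/2)$, the least size of a semidefinite relaxation with ratio $\rho$ lies between $3^{N-O_\rho(\sqrt N)}$ and $O(3^N)$. The same bounds hold for exact relaxations. For $\rho=3/2$, there is a linear relaxation of size $O(2^{3N/2})$.*

*Proof.* The first two claims follow from Fact 1 and from Theorem 1 with $\varepsilon=3-2\rho$. For the last, we express an approximation idea of Service and Adams [17] as a flow.

Take all subsets of $\mathcal D$ as nodes. Add an unlabeled arc from $S$ to $S\cup\{i\}$ for each $i\notin S$. For $S\subsetneq S'$, add an arc labeled $S'\setminus S$ if $|S'|\le N/2$, or $|S|\ge N/2$, or $S'=\mathcal D$. There are $O(2^{3N/2})$ arcs. Let $K$ consist of $3/2$ times the label vectors of unit flows from $\emptyset$ to $\mathcal D$.

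The labels on a path are disjoint, so they extend to a clustering. Hence $\mathrm{val}_K(w)\le\frac32\mathrm{opt}(w)$ for $w\ge0$.

Now list the clusters of any clustering $\mathcal C$. Let $C$ be the first one at which the running total of sizes exceeds $N/2$. The groups $\mathcal C_1$ before $C$ and $\mathcal C_2$ after $C$ each cover at most $N/2$ elements. Using unlabeled arcs to skip elements, we obtain three paths, with label sets
$$\mathcal C_1\cup\mathcal C_2,\qquad\mathcal C_1\cup\{C\},\qquad\mathcal C_2\cup\{C\}.$$
The last two paths take $C$ as their final arc. The average label vector of the three paths is $\frac23y^{\mathcal C}$, so $y^{\mathcal C}\in K$. $\square$

## 4 Sparse Trellises

For a closed trellis, Fact 1 and Theorem 1 place the least size at any fixed ratio below $3/2$ between $\tau N^{-4}2^{-O(\sqrt{\log\tau})}$ and $\tau+2m$. On every sequence of closed trellises with $\tau\ge m$ and $N=\tau^{o(1)}$, the trellis's own linear program is therefore optimal up to a factor $\tau^{o(1)}$.

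We can also express the worst case in terms of $m$ alone. Let
$$\kappa=\frac{\ln27}{\ln(27/4)}=1.7259\ldots$$
Kane and Tao [11] proved that a family of $m$ sets contains at most $m^\kappa$ triples $(A_1,A_2,A)$ in which $A$ is the disjoint union of $A_1$ and $A_2$.

**Theorem 3.** *Every closed trellis with $m$ vertices has an exact linear relaxation of size at most $m^\kappa+2m$. There are closed trellises with $m\to\infty$ for which, at each fixed ratio $\rho<3/2$, every semidefinite relaxation has size at least $m^{\kappa-o(1)}$.*

*Proof.* If $\{A_1,A_2,A_3\}$ is a clustering of a closed trellis, then $A_1\cup A_2=\mathcal D\setminus A_3$ is a vertex. Hence $\tau\le m^\kappa$, and Fact 1 applies.

For the lower bound, use the extremal example of [11] with $\mathcal D$ added. Let $3$ divide $N$, and let $\mathcal T$ consist of all sets of size $N/3$, $2N/3$ or $N$. This trellis is closed. By Stirling's formula,
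$$m=2\binom N{N/3}+1=(27/4)^{N/3-o(N)},\qquad \tau=\frac{N!}{6\,((N/3)!)^3}=3^{N-o(N)}.$$
So $\tau=m^{\kappa-o(1)}$, and Theorem 1 applies. $\square$

Fact 5 of [8] states that the partition function algorithm runs in time $O(m^{\log_23})$ on closed trellises. On this example the algorithm evaluates at least $\tau$ terms, so that bound does not hold in general. Theorem 3 shows that no exact semidefinite reformulation recovers the smaller exponent.

## 5 Related Work

Michalak et al. [16] determine how many splits the subset dynamic program must examine. Their bound concerns that family of algorithms. Lower bounds for arbitrary linear formulations follow the framework of Yannakakis [20] and Fiorini et al. [5]. Yannakakis also used feasible signed combinations of lifted solutions in his work on symmetric formulations. Kaibel and Weltge [10] proved the bound $1.5^N$ for the correlation polytope.

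For semidefinite formulations, the dimension bound of Gouveia, Robinson and Thomas [7] gives at most $2^N$ for our polytope. Lee, Raghavendra and Steurer [14] proved the first superpolynomial semidefinite lower bounds for explicit polytopes, and recent work obtains exponential bounds [13, 21]. A bound inherited from the cut or correlation polytope on $N$ points cannot exceed $2^N$, because those polytopes have at most that many vertices.

Our use of a randomly planted pseudo-density against low-degree squares comes from [14], which builds on Chan et al. [3]. The lifting theorem of [14] loses a constant factor in the exponent. Facts 4–6 avoid such a loss in our setting, which is what determines the base. Hashing three-term equations into triangles is familiar from reductions between 3SUM, 3XOR and triangle problems [9]. The graphs in Fact 2 are due to Alon [1].

Algorithms outside our model can be faster. Fast subset convolution [2] uses subtraction to compute partition functions in $2^NN^{O(1)}$ arithmetic operations, and Kohonen and Corander [12] apply it to clustering. Stoian [18] breaks the $3^N$ barrier for min-sum subset convolution. For the general theory of conic lifts, see [6].

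## 6 Conclusion

For arbitrary cluster energies, the cluster trellis attains the optimal exponential base among semidefinite representations of cluster marginals. Approximation lowers that base exactly when the fixed ratio reaches $3/2$. On closed sparse trellises, the optimal worst-case exponent is the Kane–Tao constant. We leave open whether the loss $2^{O(\sqrt N)}$ can be made polynomial, and whether the semidefinite bound holds for the pairwise energies of correlation clustering.

## References

[1] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.

[2] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: fast subset convolution. *STOC*, 2007.

[3] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *FOCS*, 2013.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

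[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.

[6] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[7] J. Gouveia, R. Z. Robinson, R. R. Thomas. Polytopes of minimum positive semidefinite rank. *Discrete Comput. Geom.*, 2013.

[8] C. S. Greenberg, N. Monath, A. Kobren, P. Flaherty, A. McGregor, A. McCallum. Compact representation of uncertainty in clustering. *NeurIPS*, 2018.

[9] Z. Jafargholi, E. Viola. 3SUM, 3XOR, triangles. *Algorithmica*, 2016.

[10] V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.

[11] D. Kane, T. Tao. A bound on partitioning clusters. *Electron. J. Combin.*, 2017.

[12] J. Kohonen, J. Corander. Computing exact clustering posteriors with subset convolution. *Comm. Statist. Theory Methods*, 2016.

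[13] P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[14] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[15] R. K. Martin, R. L. Rardin, B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.

[16] T. Michalak, T. Rahwan, E. Elkind, M. Wooldridge, N. R. Jennings. A hybrid exact algorithm for complete set partitioning. *Artif. Intell.*, 2016.

[17] T. C. Service, J. A. Adams. Constant factor approximation algorithms for coalition structure generation. *Auton. Agents Multi-Agent Syst.*, 2011.

[18] M. Stoian. Truly sub-$3^n$ min-sum subset convolution and join ordering. arXiv:2610.10282.

[19] M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

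[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[21] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

# Appendix

## A Proof of Fact 2

Alon [1] constructs, for infinitely many $q$, a triangle-free $\Delta$-regular graph on $q$ vertices with $\Delta=\Theta(q^{2/3})$ whose nontrivial eigenvalues have absolute value at most $\Lambda=O(q^{1/3})$. Put
$$\gamma=\Lambda/\Delta,\qquad\zeta=\gamma\sqrt{q/\Delta}=O(q^{-1/6}).$$
Choose such a graph $\Gamma$ with $\zeta\le\eta/36$. Note that $\gamma\le\zeta<1$.

*Construction.* Define
$$\mu(a,a')=\eta+(1-\eta)\frac q\Delta\mathbf 1\{a\text{ is adjacent to }a'\},\qquad\nu=\mu-1,$$
and $\psi(a,a')=\mathbb E_{a''}[\nu(a,a'')\nu(a'',a')]$. Then $\eta\le\mu\le q/\Delta$, and the rows and columns of $\nu$ and $\psi$ have mean zero. As kernels on uniform $L^2([q])$, they have operator norms at most $\gamma$ and $\gamma^2$. Each column of $\nu$ has $L^2$ norm at most $\sqrt{q/\Delta}$, so each column of $\psi$ has norm at most $\zeta$.

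Write $\nu_{ij}=\nu(z_i,z_j)$, and similarly for $\mu$ and $\psi$. Set
$$p=1+\nu_{12}+\nu_{23}+\nu_{13}+\nu_{12}\nu_{23}+\nu_{12}\nu_{13}+\nu_{13}\nu_{23}-\psi_{12}-\psi_{23}-\psi_{13}.$$
Averaging $p$ over any one coordinate leaves $\mu$ of the other two. This proves properties 1 and 2.

*Cross terms.* For a function $F$ of two coordinates, let $\|F\|$ be its uniform $L^2$ norm and put $\|F\|_\mu^2=\mathbb E[\mu F^2]$. Then
$$\|F\|\le\eta^{-1/2}\|F\|_\mu,\qquad\|\mu F\|\le\sqrt{q/\Delta}\,\|F\|_\mu .$$
We have the identity
$$p-\mu_{12}\mu_{23}=\nu_{13}\mu_{12}+\nu_{13}\mu_{23}-\nu_{13}-\psi_{13}-\psi_{12}-\psi_{23}.$$
Multiply it by $F(z_1,z_2)G(z_2,z_3)$. For fixed $z_2$, bound the first four terms using the operator norms, and the last two using the column norms. Then apply Cauchy–Schwarz over $z_2$. The six expectations are bounded in absolute value by
$$\gamma\|\mu F\|\|G\|,\quad\gamma\|F\|\|\mu G\|,\quad\gamma\|F\|\|G\|,\quad\gamma^2\|F\|\|G\|,\quad\zeta\|F\|\|G\|,\quad\zeta\|F\|\|G\| .$$
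Each is at most $(\zeta/\eta)\|F\|_\mu\|G\|_\mu$. Hence
$$\big|\mathbb E[pFG]-\mathbb E[\mu_{12}\mu_{23}FG]\big|\le\tfrac16\|F\|_\mu\|G\|_\mu .\tag{3}$$
The same holds after permuting the coordinates.

*Positivity.* Write a pairwise sum $\Phi$ as a sum of seven functions:

- a constant;
- three mean-zero functions $f_i(z_i)$;
- three functions $F_{ij}(z_i,z_j)$, each orthogonal in $L^2(\mu)$ to every function of $z_i$ alone or $z_j$ alone.

Each summand $F$ has $\mathbb E[pF^2]=\|F\|_\mu^2$. We claim that distinct summands $F,G$ have $|\mathbb E[pFG]|\le\frac16\|F\|_\mu\|G\|_\mu$.

If one of them is some $F_{ij}$, relabel so that $F=F_{12}$ and $G$ does not depend on $z_1$. Then $\mathbb E_{z_1}[\mu_{12}F]=0$, and the claim follows from (3). For $f_i$ and $f_j$, the expectation is $\mathbb E[\nu_{ij}f_if_j]$, of absolute value at most $\gamma\|f_i\|\|f_j\|$. For the constant and $f_i$, it is zero.

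The Gram matrix of the normalized nonzero summands is therefore diagonally dominant, and so positive semidefinite. This proves property 3. $\square$

## B Proof of Fact 4

For $\gamma>0$, put $S_\gamma(\lambda)=\gamma I+\sum_x\lambda_xA_x$. Consider the set of $\lambda\in[0,1]^X$ with $\lambda_xA_x\preceq\delta S_\gamma(\lambda)$ for all $x$. It is compact and contains $0$. Choose a member maximizing $\sum_x\lambda_x$.

Increasing $\lambda_x$ cannot violate the constraint of another index. So if $\lambda_x<1$, the matrix $\delta S_\gamma-\lambda_xA_x$ must be singular. Then $S_\gamma^{-1/2}\lambda_xA_xS_\gamma^{-1/2}$ has eigenvalue $\delta$, and hence trace at least $\delta$.

These traces sum to at most $h<\delta|X|$, so some coordinate of $\lambda$ equals $1$. Any limit point of these vectors as $\gamma\to0$ has the required properties. $\square$

## C Two Moment Bounds

For $Q\succeq0$ and a matrix $G$, write $\|G\|_Q^2=\operatorname{tr}(GQG^{\mathsf T})$.

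**Fact 7.** *Let $Z\succeq0$ be a random matrix of order $h$ with $\mathbb E\operatorname{tr}Z^{j+1}\le\beta\,\mathbb E\operatorname{tr}Z^j$ for some $j\ge1$. Then $\Pr[\|Z\|>a]\le h(\beta/a)^j$ for all $a>0$.*

*Proof.* Let $\xi$ be a uniformly chosen eigenvalue of $Z$. Jensen's inequality gives $(\mathbb E\xi^j)^{1+1/j}\le\mathbb E\xi^{j+1}\le\beta\,\mathbb E\xi^j$. Thus $\mathbb E\operatorname{tr}Z^j\le h\beta^j$, and Markov's inequality finishes the proof. $\square$

**Fact 8.** *Let $V$ be a finite vector space over $\mathbb F_2$, let $\alpha:V\to\mathbb F_2^r$ be a uniform linear map, and let $n=2^r$. For each $x$ in a finite index set, fix a $d$-dimensional subspace $V_x$, and let $E_x$ be the event that $\alpha$ agrees on $V_x$ with a prescribed linear map. Let $Q_x\succeq0$ be fixed matrices of order $h$ with*
$$\sum_xQ_x\preceq I,\qquad\sum_{x:\,v\in V_x}Q_x\preceq\theta I\quad\text{for every }v\ne0 .$$
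*Then $Z=\sum_x\mathbf 1_{E_x}Q_x$ satisfies, for all $a>0$ and integers $k\ge1$,*
$$\Pr[\|Z\|>a]\le h(\beta/a)^{2k},\qquad\text{where }\ \beta=2\cdot2^{d^2k}n^{-d}+2\cdot2^{dk}\theta .$$

*Proof.* The characters of $\alpha$ are indexed by tuples $\Xi=(\xi_1,\dots,\xi_r)\in V^r$, with
$$\chi_\Xi(\alpha)=(-1)^{\sum_j\alpha(\xi_j)_j}.$$
The Fourier support of $\mathbf 1_{E_x}$ lies in $V_x^r$. Hence $G=Z^k=\sum_\Xi\widehat G_\Xi\chi_\Xi$ is supported on tuples whose span has dimension at most $dk$. Put
$$M=\mathbb E\operatorname{tr}Z^{2k}=\sum_\Xi\|\widehat G_\Xi\|_I^2 .$$

For each $x$, split $G=G'_x+G''_x$, where $G''_x$ collects the tuples whose span contains a nonzero vector of $V_x$. Then
$$\mathbb E\operatorname{tr}Z^{2k+1}=\sum_x\mathbb E\,\mathbf 1_{E_x}\|G\|_{Q_x}^2\le2\sum_x\mathbb E\,\mathbf 1_{E_x}\|G'_x\|_{Q_x}^2+2\sum_x\mathbb E\|G''_x\|_{Q_x}^2 .$$
Each span contains at most $2^{dk}$ vectors. By Parseval's identity and the hypothesis on $\theta$,
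$$\sum_x\mathbb E\|G''_x\|_{Q_x}^2\le2^{dk}\theta M .$$

For the other sum, group the tuples of $G'_x$ into cosets of $V_x^r$. Characters from different cosets are orthogonal under the weight $\mathbf 1_{E_x}$.

Suppose two tuples $\Xi,\Xi'$ of $G'_x$ lie in the same coset. If $\sum_jc_j\xi_j=0$, then $\sum_jc_j\xi'_j$ lies both in $V_x$ and in the span of $\Xi'$, so it is zero. Thus $\xi_j\mapsto\xi'_j-\xi_j$ extends to a linear map from the span of $\Xi$ to $V_x$. For fixed $\Xi$ there are at most $2^{d^2k}$ such maps. So each coset contains at most $2^{d^2k}$ tuples of $G'_x$.

Apply Cauchy–Schwarz within each coset, and use $\Pr[E_x]=n^{-d}$:
$$\sum_x\mathbb E\,\mathbf 1_{E_x}\|G'_x\|_{Q_x}^2\le2^{d^2k}n^{-d}\sum_x\sum_\Xi\|\widehat G_\Xi\|_{Q_x}^2\le2^{d^2k}n^{-d}M .$$
Hence $\mathbb E\operatorname{tr}Z^{2k+1}\le\beta M$, and Fact 7 applies. $\square$

## D Proof of Fact 5

A *line in direction* $i$ is a nonempty set consisting of all $x\in X$ with a given value of $x_i$. Let $L_i(x)$ be the line in direction $i$ through $x$. Lines in one direction partition $X$, and lines in different directions share at most one point. Write $P(L)=\sum_{x\in L}P_x$. We repeatedly use the inequality
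$$\Big(\sum_{j=1}^tB_j\Big)\Big(\sum_{j=1}^tB_j\Big)^{\mathsf T}\preceq t\sum_{j=1}^tB_jB_j^{\mathsf T}.\tag{4}$$

*Splitting the matrices.* Let $\Pi_L$ project onto the eigenspaces of $P(L)$ with eigenvalue above $n^{-6}$. Define
$$B_x^{(i)}=\Pi_{L_i(x)}P_x^{1/2}\quad(i=1,2,3),\qquad B_x^{(0)}=P_x^{1/2}-\sum_{i=1}^3B_x^{(i)},$$
and put $P_x^{(i)}=B_x^{(i)}B_x^{(i)\mathsf T}$. For $i\ge1$, summing line by line gives $\sum_xP_x^{(i)}=\sum_L\Pi_LP(L)\preceq I$. By (4),
$$P_x\preceq4\sum_{i=0}^3P_x^{(i)},\qquad\sum_xP_x^{(0)}\preceq16I .\tag{5}$$

The matrices $P_x^{(0)}$ have a small sum on every line. To see this, let $L$ have direction $i$. First,
$$\sum_{x\in L}(P_x^{1/2}-B_x^{(i)})(P_x^{1/2}-B_x^{(i)})^{\mathsf T}=(I-\Pi_L)P(L)\preceq n^{-6}I .$$
Next, for each other direction $j$,
$$P_x^{(j)}\preceq n^{-12}\Pi_{L_j(x)}\preceq n^{-6}P(L_j(x)).$$
The lines $L_j(x)$ for $x\in L$ are distinct, so $\sum_{x\in L}P_x^{(j)}\preceq n^{-6}I$. Applying (4) with three terms gives
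$$\sum_{x\in L}P_x^{(0)}\preceq9n^{-6}I .\tag{6}$$

We now apply Fact 8 to the uniform linear map $\alpha(v_1,v_2,v_3)=\sum_i\alpha_i(v_i)$ on $V=(\mathbb F_2^N)^3$. Fix a label $\ell$.

*The part $P^{(0)}$.* The event $x\in X_\ell$ prescribes $\alpha$ on
$$V_x=\prod_{i=1}^3\operatorname{span}(x_i,x_{i+1}).$$
This space has dimension $6$, because the clusters are nonempty and disjoint.

A nonzero $v\in V$ has some component $v_i\ne0$. If $v\in V_x$, then $v_i$ is one of $x_i$, $x_{i+1}$ and $\mathbf 1+x_{i+2}$. This confines $x$ to three lines. By (5) and (6), Fact 8 applies to $Q_x=P_x^{(0)}/16$ with $\theta=2n^{-6}$. Since $n=2^{36k}$, it has $\beta\le3n^{-5}$ for large $k$. Taking $a=n^{-4}$ bounds the failure probability of
$$\sum_{x\in X_\ell}P_x^{(0)}\preceq16n^{-4}I .\tag{7}$$

*The other parts.* Fix a line $L$ in direction $i$ with $\Pi_L\ne0$. On the range of $\Pi_L$, put
$$Q_x=P(L)^{-1/2}P_x^{(i)}P(L)^{-1/2}\qquad(x\in L).$$
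These matrices sum to $I$, and each is at most $n^{-6}I$. Let $E_x$ be the event
$$\alpha_i(x_{i+1})=\ell_i,\qquad\alpha_{i+1}(x_{i+1})=0,\qquad\alpha_{i+2}(x_{i+2})=0 .$$
It prescribes $\alpha$ on a subspace of dimension $3$. A nonzero vector in that subspace determines $x_{i+1}$ or $x_{i+2}$, and hence determines $x\in L$. So Fact 8 applies with $\theta=n^{-6}$ and $\beta\le3n^{-11/4}$.

Membership in $X_\ell$ implies both $E_x$ and $b_i(x)=1$, and $b_i$ is constant on $L$. Since $\Pi_LP(L)\preceq P(L)$, taking $a=n^{-13/5}$ bounds the failure probability of
$$\sum_{x\in L\cap X_\ell}P_x^{(i)}\preceq n^{-13/5}\sum_{x\in L}b_i(x)P_x .\tag{8}$$
When $\Pi_L=0$, inequality (8) is trivial.

*Combining the bounds.* In both applications, $\beta/a\le n^{-1/8}$ for large $k$. Each inequality therefore fails with probability at most $2^{k^2}n^{-k/4}=2^{-8k^2}$. Over all labels and lines there are at most $n^3(1+3|X|)\le4n^32^{k^2}$ inequalities. The total failure probability is at most $4n^32^{-7k^2}\le n^{-4}$.

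When all of them hold, (5), (7) and (8) give, for large $k$,
$$\sum_{x\in X_\ell}P_x\preceq64n^{-4}I+4n^{-13/5}\sum_{i=1}^3\sum_xb_i(x)P_x\preceq n^{-1/2}\sum_xu(x)P_x .\qquad\square$$

## E Proof of Fact 6

Put
$$c=\max|p|,\qquad H=\sum_\ell p(\sigma(\ell))R_\ell,\qquad Z=cI-H\succeq0 .$$
Let $t=n^{1/12}=2^{3k}$, $G=Z^t$ and $M=\mathbb E\operatorname{tr}Z^{2t}$.

The $3n$ values of $\sigma_1,\sigma_2,\sigma_3$ are independent uniform variables. Choose a real orthonormal basis of $L^2([q])$ containing the constant function, and expand $G$ in the product basis. Each basis function that occurs involves at most $t$ variables from each $\sigma_i$.

For each $\ell$, split $G=G'_\ell+G''_\ell$, where $G''_\ell$ collects the basis functions that involve all three of $\sigma_1(\ell_1)$, $\sigma_2(\ell_2)$ and $\sigma_3(\ell_3)$. A given basis function does this for at most $t^3$ labels. Parseval's identity gives
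$$\sum_\ell\mathbb E\|G'_\ell\|_{R_\ell}^2\le M,\qquad\sum_\ell\mathbb E\|G''_\ell\|_{R_\ell}^2\le t^3n^{-1/2}M=n^{-1/4}M .$$

Fix $\ell$ and all variables other than the three coordinates of $\sigma(\ell)$. Every entry of $G'_\ell R_\ell^{1/2}$ is then a pairwise sum in $\sigma(\ell)$. By property 3 of Fact 2,
$$\mathbb E\big[p(\sigma(\ell))\|G'_\ell\|_{R_\ell}^2\big]\ge0 .$$
Expand $\|G'_\ell+G''_\ell\|_{R_\ell}^2$ and apply Cauchy–Schwarz to the cross terms:
$$\mathbb E\operatorname{tr}(GHG)=\sum_\ell\mathbb E\big[p(\sigma(\ell))\|G\|_{R_\ell}^2\big]\ge-c\,(2n^{-1/8}+n^{-1/4})M .$$
For large $k$ the right side is at least $-\eta M/2$. Hence
$$\mathbb E\operatorname{tr}Z^{2t+1}=cM-\mathbb E\operatorname{tr}(GHG)\le(c+\eta/2)M .$$

If $H\not\succeq-\eta I$, then $\|Z\|>c+\eta$. By Fact 7, this has probability at most
$$2^{k^2}\left(\frac{c+\eta/2}{c+\eta}\right)^{2t}.$$
Since $t=2^{3k}$, this is below $n^{-4}=2^{-144k}$ once $k$ is large in terms of $c$ and $\eta$. $\square$
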